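# MINIMAX ESTIMATION OF THE CUMULATIVE BASELINE HAZARD UNDER ROUGH TIME-DEPENDENT COVARIATE EFFECTS: THE ROLE OF THE COVARIATE SUPPORT

Claude

*Autonomous unpublished manuscript*

Estimation of the cumulative baseline hazard is studied in the Cox model with a regression function $\beta(t)$ lying in a Hölder ball of order $s\in(0,1]$. The covariates are fixed in time and have a given distribution, whose support is bounded and lies in no hyperplane. Censoring is conditionally independent, and the chance of complete follow-up is bounded away from zero. Let $\kappa$ be the least degree of a polynomial that vanishes on the support but not at the origin. When only the integral of the baseline hazard is bounded, the minimax risk in the uniform norm is shown to have exact order $n^{-1/2}+(n\log n)^{-\kappa s}$. Root-$n$ estimation is therefore possible if and only if $s\ge 1/(2\kappa)$, and for every $s>0$ when no such polynomial exists. The exponent is the same if the baseline hazard is bounded above and below, and the threshold is the same even if it is known to be constant. If no modulus of continuity is imposed on $\beta$, the root-$n$ rate is attainable exactly when the covariate distribution has an atom at the origin.

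*Key words and phrases.* Cox regression model, time-dependent coefficients, minimax lower bound, moment matching, polynomial interpolation.

## 1. The model.

Suppose that an individual with covariate vector $z\in\mathbf R^p$ has hazard function

$$\lambda(t|z)=\lambda_0(t)\exp\{\beta(t)\cdot z\},\qquad 0\le t\le1,\tag{1.1}$$

where both $\lambda_0$ and $\beta$ are unknown. Our subject is estimation of $\Lambda_0(t)=\int_0^t\lambda_0(u)\,du$. Since any covariate value can be moved to the origin, this is also the problem of predicting the survival curve of a specified individual.

Zucker and Karr (1990) estimated $\beta$ by penalized partial likelihood, assuming at least three square-integrable derivatives. In their Section 8 they obtained a plug-in estimator of $\Lambda_0$, with an error bound that exceeds $n^{-1/2}$ by a power of $n$. They pointed out that their results need some smoothness, and that (1.1) lacks the linearity that Aalen (1980) used to estimate integrated coefficients in the additive model. We determine how far the rate for $\Lambda_0$ and the smoothness requirement can be improved by any method.

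Later work on (1.1) includes the sieve estimators of Murphy and Sen (1991), the efficient estimators of cumulative effects of Martinussen, Scheike and Skovgaard (2002), and the local partial likelihood methods of Cai and Sun (2003) and Tian, Zucker and Wei (2005). The last paper also treats survival prediction. All of these concern smooth regression functions. Minimax bounds are available for covariate effects under proportional hazards [Qu, Wang and Wang (2016); Underwood et al. (2025)]. We know of no earlier result on the smoothness that is necessary for estimating $\Lambda_0$ in (1.1).

For nonlinear integral functionals of a function of one variable, the familiar root-$n$ threshold is smoothness $1/4$ [Bickel and Ritov (1988); Birgé and Massart (1995); Robins et al. (2009)]. In (1.1) the threshold can be any of $1/4,1/6,1/8,\dots$, or zero. Its value is determined by the polynomial equations that the covariates satisfy.

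The data are $n$ independent copies of $(T,1(T^0\le V),Z)$, where $T^0$ is the failure time, $V\le1$ is the censoring time and $T=\min\{T^0,V\}$. The law of $(Z,V)$ is held fixed, and we make two assumptions.

ASSUMPTION A. The law $G$ of $Z$ has bounded support $S$, which lies in no affine hyperplane. We scale $Z$ so that $|z|\le1$ on $S$.

ASSUMPTION B. $T^0$ and $V$ are independent given $Z$, and $P\{V=1|Z\}\ge c_0>0$.

Section 2 describes the results and the origins of the methods. Section 3 lists the standard facts that we use. Section 4 contains lemmas for the lower bounds, which are proved in Sections 5 and 6. Sections 7 and 8 construct an estimator that attains the lower bound. Section 9 discusses extensions and limitations.

## 2. Estimating the cumulative baseline hazard.

Fix $B>0$. For $0<s\le1$, let $\mathcal B_s$ consist of the functions with

$$|\beta(t)|\le B,\qquad|\beta(t)-\beta(t')|\le B|t-t'|^s .$$

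Let $\mathcal B_0$ consist of all continuous functions with $|\beta|\le B$. We consider three nested classes of baseline hazards,

$$\mathcal L_1=\{\lambda_0\ge0:\Lambda_0(1)\le4\},\qquad\mathcal L_2=\{\tfrac12\le\lambda_0\le4\},\qquad\mathcal L_3=\{\text{constants in }[\tfrac12,4]\},$$

and the minimax risk

$$\mathcal R_n(s,\mathcal L)=\inf_{\hat\Lambda}\ \sup_{\beta\in\mathcal B_s,\ \lambda_0\in\mathcal L}E\|\hat\Lambda-\Lambda_0\|_\infty .$$

Define the *separating degree* of the design by

$$\kappa=\inf\{\deg P:\ P\text{ a real polynomial},\ P=0\text{ on }S,\ P(0)=1\},\tag{2.1}$$

with $\inf\emptyset=\infty$. Assumption A gives $\kappa\ge2$. Our main result, Theorem 4, is that for $0<s\le1$,

$$\mathcal R_n(s,\mathcal L_1)\asymp n^{-1/2}+(n\log n)^{-\kappa s},\tag{2.2}$$

where the second term is absent if $\kappa=\infty$. The class $\mathcal L_2$ has the same exponent, and $\mathcal L_3$ has the same root-$n$ threshold. The following examples show the range of (2.2).

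1. If $Z$ is a dose with $J\ge2$ levels, none of them zero, then $\kappa=J$. The threshold is $1/(2J)$.
2. If one component of $Z$ is a centered treatment indicator, then $\kappa=2$, whatever the other components are. The threshold is $1/4$.
3. Suppose that, before scaling, $S=\{0,1\}^p\setminus\{0\}$ with $p\ge2$. The polynomial $\prod_j(1-z_j)$ shows that $\kappa\le p$. The alternating sum over $\{0,1\}^p$ annihilates all polynomials of lower degree, so $\kappa=p$ [cf. Alon and Füredi (1993)].
4. If $S$ has an interior point, or if $0\in S$, then $\kappa=\infty$. Every $s>0$ gives the root-$n$ rate.

Thus, for $s<1/4$, interpolating between two doses has a slower minimax rate than extrapolating any fixed distance from an interval of doses.

The degree enters as follows. If $K\le\kappa$, there are points $z_l\in S$ and weights $a_l$ with

$$\sum_la_le^{u\cdot z_l}=1+O(|u|^K).\tag{2.3}$$

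So the hazard at the origin is a linear combination of observable hazards, up to the $K$th power of the error in $\beta$. In the other direction, a polynomial $P$ attaining (2.1) gives a random perturbation of size $\delta$ that changes the mean hazard at $z$ by approximately a multiple of $\delta^\kappa P(z)$. This change vanishes on $S$ but not at the origin.

Several ingredients come from elsewhere. Relation (2.3) is a higher-order orthogonality in the sense of Mackey, Syrgkanis and Zadik (2018). Neighboring observations are used as in difference-based variance estimation [Wang et al. (2008)]. The extrapolation that gains the logarithm is in the spirit of Good and Toulmin (1956) and Orlitsky, Suresh and Wu (2016). Our priors match moments, following Lepski, Nemirovski and Spokoiny (1999), and use the reweighting by $1/a$ of Wu and Yang (2016). The balance that produces the factor $\exp(-C\sqrt{\log n})$ in Theorem 1(b) appears in the work of Aronow and Lopatto (2026) on variance estimation under a rough design.

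## 3. Notation and preliminaries.

*Notation.* Positive constants $c,C$ may change from line to line. They may depend on $G,c_0,B,s$, but not on $n,\lambda_0,\beta$. Statements are for all sufficiently large $n$. For a signed measure, $\|\cdot\|$ is the total mass of its variation. The *$k$ cells* are the intervals $((j-1)/k,j/k]$, and $\Lambda_0(I)=\int_I\lambda_0$.

*Standard facts.* We use the following results.

(F1) If a counting process martingale with continuous compensator has jumps bounded by $a$ and predictable variation bounded by $v$, its terminal value exceeds $x$ in modulus with probability at most $2\exp\{-x^2/(2ax+2v)\}$ [van de Geer (1995)].

(F2) Let a multivariate counting process have predictable intensities $\mu_j(t)$, and let $\mu_j^0\ge0$ be deterministic and integrable. The process can be coupled with a Poisson process having intensities $\mu_j^0$ so that they differ with probability at most $E\sum_j\int|\mu_j-\mu_j^0|$ [cf. Brown (1983)]. Indeed, delete points with probability $(1-\mu_j^0/\mu_j)_+$ and add points at rate $(\mu_j^0-\mu_j)_+$. The result has deterministic intensities and is therefore Poisson.

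(F3) If inserting one point changes a functional of a Poisson process by at most $a$, its variance is at most $a^2$ times the mean number of points. This follows from the Poincaré inequality. For that inequality and the Mecke formula, see Last and Penrose (2018).

(F4) A univariate polynomial $Q$ of degree at most $m$ satisfies

$$\max_{[0,A]}|Q'|\le\frac{2m^2}{A}\max_{[0,A]}|Q|,\qquad|Q(0)|\le6^m\max_{[1,2]}|Q|.$$

These follow from the inequalities of Markov and Chebyshev [Rivlin (1990)].

## 4. Preliminary lemmas.

For the lower bounds we enlarge the data. For individual $i$ we reveal $Z_i$, $V_i$ and a whole Poisson process on $[0,1]$ with intensity $\lambda(t|Z_i)$. Taking its first point as the failure time recovers the original data. Given the covariates, the $V_i$ are uninformative, and we observe one Poisson process on $[0,1]\times\{1,\dots,n\}$. The reference measure on this space is Lebesgue measure times counting measure.

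LEMMA 1. *Suppose that two sequences of priors give $\mathcal B_s\times\mathcal L$ probability tending to* 1. *Suppose that their means for $\Lambda_0(1)$ differ by at least $\Delta_n$, that their variances for $\Lambda_0(1)$ are $o(\Delta_n^2)$, and that the marginal laws of the data satisfy $\|P_1-P_0\|\le1$. Then $\mathcal R_n(s,\mathcal L)\ge\Delta_n/20$ for large $n$.*

PROOF. Consider the test that selects the prior mean nearer to $\hat\Lambda(1)$. Its two error probabilities sum to at least $1/2$, so one of them is at least $1/4$. Under that prior, by Chebyshev's inequality, there is probability at least $1/4-o(1)$ that the parameter lies in the class and $|\hat\Lambda(1)-\Lambda_0(1)|\ge\Delta_n/4$. □

By Pinsker's inequality, the condition on $P_1-P_0$ holds when the Kullback–Leibler divergence is at most $1/2$.

LEMMA 2. *Let $\Pi_0,\Pi_1$ be priors on uniformly bounded Poisson intensities $\ell$ with respect to a finite measure $\mu$, and put*

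$$\Gamma_r(x_1,\dots,x_r)=\int\prod_{j=1}^r\ell(x_j)\,d(\Pi_1-\Pi_0).$$

*On configurations $x$ of $r$ points, the mixture densities with respect to $\mu^r/r!$ satisfy*

$$p_1(x)-p_0(x)=\sum_{l\ge0}\frac{(-1)^l}{l!}\int\Gamma_{r+l}(x,y)\,\mu^l(dy).\tag{4.1}$$

*Consequently,*

$$\|P_1-P_0\|\le\sum_{r\ge1}\frac{2^r}{r!}\int|\Gamma_r|\,d\mu^r.\tag{4.2}$$

PROOF. The density for a given $\ell$ is $\prod_j\ell(x_j)\exp(-\int\ell\,d\mu)$. Expanding the exponential gives (4.1). For (4.2), integrate absolute values, collect terms with the same $r+l$, and note that $\Gamma_0=0$. □

LEMMA 3. *Fix a dimension and an integer $M\ge1$. There is a linear map $Q\mapsto\rho_Q$, from polynomials of degree less than $M$ to signed measures on a fixed finite subset of the unit ball, such that*

$$\Big|\int e^{v\cdot x}\rho_Q(dv)-Q(x)\Big|\le\|\rho_Q\|\,|x|^Me^{|x|}\quad\text{for all }x.\tag{4.3}$$

*In particular, $\rho_Q$ has total signed mass $Q(0)$.*

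PROOF. The monomials of degree less than $M$ are linearly independent on a grid with $M$ points along each axis. Hence the moments $\int v^\alpha d\rho$, $|\alpha|<M$, of a measure on such a grid can be prescribed in a linear way. Set each equal to $\alpha!$ times the coefficient of $x^\alpha$ in $Q$, and apply Taylor's theorem. □

## 5. Lower bounds for a nonconstant baseline hazard.

The priors in this section perturb both $\beta$ and $\lambda_0$. The polynomial in (2.1) makes the first moments of the observed intensities nearly equal. A random multiplier of $\lambda_0$ makes the moments of orders $2,\dots,m$ exactly equal.

PROPOSITION 1. *Suppose that $\kappa<\infty$ and $s>0$. Let $k\ge n$, $m\ge2$ and $A>1$. Let $\zeta$ be a signed measure on $[1,A]$ with $\int Q\,d\zeta=Q(0)$ for every polynomial $Q$ of degree less than $m$. Then there are two priors, concentrated on $\beta\in\mathcal B_s$ and $\frac12\le\lambda_0\le2A$, with the following properties.*

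(a) *The means of $\Lambda_0(1)$ are at most $3$ and differ by at least $ck^{-\kappa s}/\|\zeta\|$. The variances are at most $3A/k$.*

(b) *The marginal laws of the data satisfy*

$$\|P_+-P_-\|\le\frac Cn+2k\sum_{r>m}\Big(\frac{4eAn}{km}\Big)^r.\tag{5.1}$$

*The constants do not depend on $k,m,A,\zeta$.*

PROOF. Let $P$ attain (2.1), and fix an integer $M>\max\{\kappa,2/s\}$. Apply Lemma 3 in $\mathbf R^{p+1}$ to the homogeneous polynomial $x_0^\kappa P(x/x_0)$, and normalize. This gives a measure $\rho$ with signed mass $0$ and $\|\rho\|=1$, and a constant $c_\rho>0$, such that

$$\int e^{h(v_0+v_1\cdot z)}\rho(dv)=c_\rho h^\kappa P(z)+O(h^M),\qquad0\le h\le1,\ |z|\le1.\tag{5.2}$$

Here $v=(v_0,v_1)\in\mathbf R\times\mathbf R^p$.

Next put $\sigma(da)=\zeta(da)/(a\|\zeta\|)$. Then $\|\sigma\|\le1$, and

$$\int a\,d|\sigma|=1,\qquad\int a\,d\sigma=\frac1{\|\zeta\|},\qquad\int a^r\,d\sigma=0\quad(2\le r\le m).\tag{5.3}$$

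Define two probability laws for $(a,v)$ by

$$\Pi_\pm=|\sigma|\otimes|\rho|\ \pm\ \sigma\otimes\rho\ +\ (1-\|\sigma\|)\,\mathrm{Dirac}_{(1,0)}.$$

Under each of them $Ea\le2$, and hence $Ea^2\le2A$.

Draw $(a,v)$ independently for each of the $k$ cells. Let $\psi$ be the tent function that equals $0$ at the ends of each cell and $1$ at its midpoint. With $\delta=\frac12Bk^{-s}$, set on each cell

$$\lambda_0(t)=ae^{\delta\psi(t)v_0},\qquad\beta(t)=\delta\psi(t)v_1 .$$

For all $t,t'$ we have $|\beta(t)-\beta(t')|\le2\delta\min\{k|t-t'|,1\}$, so $\beta\in\mathcal B_s$. For large $n$, $e^{2\delta}\le3/2$. This gives the bounds on $\lambda_0$ and the upper bounds on the means and variances. By (5.2) at $z=0$ and (5.3), the means differ by

$$\frac2{\|\zeta\|}\Big\{c_\rho\delta^\kappa\int_0^1\psi^\kappa\,dt+O(\delta^M)\Big\}.$$

Since $\int_0^1\psi^\kappa=1/(\kappa+1)$, part (a) follows.

For (b), condition on covariates in $S$ and apply Lemma 2 to one cell, whose reference measure is $n/k$. At the points $(t_1,i_1),\dots,(t_r,i_r)$,

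$$\Gamma_r=2\int a^r\,d\sigma\int\exp\Big\{\delta\sum_{j=1}^r\psi(t_j)(v_0+v_1\cdot Z_{i_j})\Big\}\rho(dv).$$

Because $P(Z_i)=0$, (5.2) gives $|\Gamma_1|\le C\delta^M\le Cn^{-2}$. By (5.3), $\Gamma_r=0$ for $2\le r\le m$. For $r>m$, use $|\Gamma_r|\le2(2A)^r$ and $r!\ge(m/e)^r$ in (4.2). The cells are independent under both mixtures, so their distances may be added. This gives (5.1) conditionally on the covariates, and hence unconditionally. □

Two choices of $\zeta$ give the main lower bounds.

THEOREM 1. *Let Assumptions* A *and* B *hold, and suppose that $0<\kappa s<1/2$.*

(a) $\mathcal R_n(s,\mathcal L_1)\ge c(n\log n)^{-\kappa s}$. *This remains true if $\lambda_0\ge1/2$ is also required.*

(b) $\mathcal R_n(s,\mathcal L_2)\ge n^{-\kappa s}\exp(-C\sqrt{\log n})$.

PROOF. (a) Take $m=\lceil2\log n\rceil$, $A=4m^2$ and $k=120nm$. Suppose that $\deg Q<m$ and $|Q|\le1$ on $[1,A]$. By (F4), the maximum $Q^*$ of $|Q|$ on $[0,A]$ satisfies $Q^*\le1+Q^*/2$. Thus $|Q(0)|\le2$. The Hahn–Banach and Riesz theorems now provide a measure $\zeta$ as in Proposition 1 with $\|\zeta\|\le2$.

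Since $4eAn/(km)\le e^{-1}$, the bound (5.1) is at most $C/n+4ke^{-m}$, which tends to zero. The means differ by at least $c(n\log n)^{-\kappa s}$. The variances are $O(n^{-1}\log n)$, which is of smaller order than the square of this difference because $\kappa s<1/2$. Also, $\Lambda_0(1)\le4$ with probability tending to $1$. Lemma 1 applies.

(b) Take $A=2$, $m=\lceil2\sqrt{\log n}\rceil$ and $k=\lceil8e^{m+1}n\rceil$. Then $\lambda_0\in\mathcal L_2$. By (F4) and the same duality, we may take $\|\zeta\|\le6^m$. The bound (5.1) is at most $C/n+4ke^{-m(m+1)}$, which tends to zero. The means differ by at least $c6^{-m}k^{-\kappa s}$, and the variances are $O(1/n)$. Apply Lemma 1 again. □

## 6. Lower bounds for a constant baseline hazard.

The preceding priors use an oscillating $\lambda_0$. We now show that the threshold persists when $\lambda_0$ is constant.

PROPOSITION 2. *Let $P$ be any polynomial of degree $d\ge1$ with $P(0)=1$, and let $M>d$ be an integer. There are constants $C_1,C$, depending only on $P$ and $M$, with the following property. Let $\delta,\varepsilon>0$ be sufficiently small, with $\delta^{M-d}\le\varepsilon$, and put*

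$$k=\lceil n/\varepsilon\rceil,\qquad\Delta=\delta^d/C_1 .$$

*Then there are two priors, one with $\lambda_0\equiv1$ and one with $\lambda_0\equiv1+\Delta$, under which $|\beta|\le\delta$ and $\beta$ has Lipschitz constant at most $\delta k/\varepsilon$, such that*

$$\mathrm{KL}(P_1,P_0)\le n\Delta^2\Big(4\int P^2\,dG+C\varepsilon\Big).\tag{6.1}$$

PROOF. Apply Lemma 3 to $Q(x)=\delta^dP(x/\delta)$. Its coefficients are bounded for $\delta\le1$, so $\|\rho_Q\|\le C_1$ for some $C_1$. The measure $\rho=\rho_Q/C_1$ has signed mass $\Delta$ and norm at most $1$. Complete its negative part to a probability measure $\mu_0$ by adding mass at the origin. Then $\mu_1=(\mu_0+\rho)/(1+\Delta)$ is also a probability measure.

On each cell let $\psi=1$, except on two end pieces of length $\varepsilon/k$, where it falls linearly to zero. Under prior $\iota\in\{0,1\}$, take $\lambda_0\equiv1+\iota\Delta$ and $\beta=\delta\psi v$, with $v$ drawn from $\mu_\iota$ independently for each cell.

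Condition on the covariates and consider one cell. Its reference measure is at most $\varepsilon$. For $r\ge1$ and $y=\sum_{j\le r}\psi(t_j)Z_{i_j}$,

$$\Gamma_r=\int e^{\delta v\cdot y}\rho(dv)+\{(1+\Delta)^r-(1+\Delta)\}\int e^{\delta v\cdot y}\mu_1(dv).$$

By (4.3), the first term is $\Delta P(y)+O(\delta^Mr^Me^{\delta r})$, and $\delta^M\le C_1\Delta\varepsilon$. Therefore $|\Gamma_r|\le C^r\Delta$, and

$$|\Gamma_1(t,i)-\Delta P(Z_i)|\le C\Delta\{1(\psi(t)<1)+\varepsilon\}.$$

By (4.1), $|p_1-p_0-\Gamma_r|\le C^{r+1}\Delta\varepsilon$ on configurations of $r\ge0$ points. Moreover, for small $\delta$ and $\varepsilon$,

$$p_0\ge e^{-\delta r}\exp(-e^\delta\varepsilon)\ge2^{-\max\{r,1\}}.$$

Now consider $\int(p_1-p_0)^2/p_0$. The empty configuration contributes $O(\Delta^2\varepsilon^2)$. Configurations of one point contribute at most

$$\frac{4\Delta^2}k\sum_{i=1}^nP(Z_i)^2+C\Delta^2\varepsilon^2,$$

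since the end pieces have reference measure at most $2\varepsilon^2$. The remaining configurations contribute at most $C\Delta^2\sum_{r\ge2}(C\varepsilon)^r/r!=O(\Delta^2\varepsilon^2)$.

This chi-square divergence bounds the Kullback–Leibler divergence for the cell. Sum over cells, use $k\varepsilon\le2n$, and average over the covariates to obtain (6.1). □

THEOREM 2. *Under Assumptions* A *and* B, $\mathcal R_n(s,\mathcal L_3)\ge cn^{-1/2}$ *for every $s\in[0,1]$. If $0<\kappa s<1/2$, then*

$$\mathcal R_n(s,\mathcal L_3)\ge c\,n^{-3\kappa s/(1+4\kappa s)},$$

*and this bound exceeds $n^{-1/2}$ by a power of $n$.*

PROOF. For the first claim, take $\beta=0$ and compare $\lambda_0\equiv1$ with $\lambda_0\equiv1+n^{-1/2}$. The Kullback–Leibler divergence is at most $1/2$, so Lemma 1 applies.

For the second, write $\gamma=\kappa s$. In Proposition 2, let $P$ attain (2.1) and take

$$M>\kappa+1/s,\qquad\varepsilon=n^{-(1-2\gamma)/(1+4\gamma)},\qquad\delta=c_1(\varepsilon/k)^s .$$

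Then $\delta^{M-\kappa}\le\varepsilon$ for large $n$, and $\beta\in\mathcal B_s$ if $c_1\le B/2$. Since $P=0$ on $S$, the right side of (6.1) is at most

$$Cc_1^{2\kappa}\,n\varepsilon(\varepsilon^2/n)^{2\gamma}=Cc_1^{2\kappa}.$$

This is at most $1/2$ when $c_1$ is small. Finally, $\Delta\asymp(\varepsilon^2/n)^\gamma=n^{-3\gamma/(1+4\gamma)}$, and Lemma 1 applies. □

The same proposition settles the case of no smoothness.

THEOREM 3. *Let Assumptions* A *and* B *hold, and let $j\in\{1,2,3\}$. If $G(\{0\})>0$, then $\mathcal R_n(0,\mathcal L_j)\asymp n^{-1/2}$. Otherwise $n^{1/2}\mathcal R_n(0,\mathcal L_j)\to\infty$.*

PROOF. Suppose that $G(\{0\})>0$. Use the Nelson–Aalen estimator for the individuals with $Z=0$, truncated at $4$. Except with exponentially small probability, at least $cn$ of them remain at risk throughout. Doob's inequality then gives risk $O(n^{-1/2})$, and Theorem 2 gives the reverse bound.

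Suppose instead that $G(\{0\})=0$, and fix $b>0$. For large $i$, the polynomial $P(z)=(1-|z|^2)^i$ satisfies $\int P^2dG\le b^2$. Apply Proposition 2 with $M=d+1$ and $\varepsilon=\delta$, choosing $\delta$ so that $\Delta=1/(4b\sqrt n)$. The divergence is at most $1/4+o(1)$. Lemma 1 gives $\liminf n^{1/2}\mathcal R_n(0,\mathcal L_j)\ge1/(80b)$, and $b$ is arbitrary. □

## 7. Reduction to a Poisson process with finitely many labels.

We turn to the upper bound, with $s>0$ and $\lambda_0\in\mathcal L_1$. If $\kappa s<1/2$, put $K=\kappa$. Otherwise put $K=\lceil1/(2s)\rceil$ and replace $s$ by $1/(2K)$, which can only enlarge $\mathcal B_s$. In both cases $K\le\kappa$ and $\gamma=Ks\le1/2$. Set

$$k=\lceil n^{1/4}\rceil,\qquad\eta=n^{-s/(8p+16)},\qquad R=\lceil16(p+2)/s\rceil .$$

Then $R\ge K$, $k^{-s}\le\eta$ and $\eta^R\le n^{-2}$. Note also that

$$P\{T\ge1|Z\}\ge c_0\exp(-4e^B).\tag{7.1}$$

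Split the sample into two halves. The first half provides a crude estimate of $\beta$ wherever there are enough failures.

LEMMA 4. *From the first half of the sample one can select certain of the $k$ cells, called retained, and vectors $b_I$ with $|b_I|\le B$, so that the following holds with probability at least $1-C/n$:*

$$\sup_{t\in I}|\beta(t)-b_I|\le C\eta\ \text{ for every retained }I,\qquad\sum_{I\text{ not retained}}\Lambda_0(I)\le Cn^{-1/2}.\tag{7.2}$$

PROOF. Choose $p+1$ affinely independent points of $S$. Surround them by balls so small that all selections of one point from each ball are uniformly affinely independent. Each ball can be divided into $O(\eta^{-p})$ sets of diameter at most $\eta$. Hence the $j$th ball, $0\le j\le p$, contains such a set $E_j\subset S$ with $G(E_j)\ge c\eta^p$. Fix $y_j\in E_j$.

Let $Y_j$ and $N_j$ be the number at risk and the failure count among first-half individuals with $Z\in E_j$. By (7.1) and the binomial Chernoff bound, all the $Y_j(1)$ are at least $n_0=cn\eta^p$, except with probability $O(1/n)$. Define

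$$A_j(I)=\int_I1(Y_j\ge n_0)\,Y_j^{-1}\,dN_j .$$

When $Y_j(1)\ge n_0$, its compensator equals $\Lambda_0(I)e^{\beta(t_I)\cdot y_j}\{1+O(\eta)\}$, where $t_I$ is the midpoint of $I$. Its martingale part has jumps at most $1/n_0$ and predictable variation at most $C\Lambda_0(I)/n_0$. By (F1), with probability $1-O(1/n)$ all the martingale parts are bounded by

$$C\Big\{\sqrt{\frac{\Lambda_0(I)\log n}{n_0}}+\frac{\log n}{n_0}\Big\}\le C\Big\{\eta\Lambda_0(I)+\frac{\log n}{\eta n_0}\Big\}.$$

Since $\eta^{p+2}\ge n^{-1/8}$, we obtain

$$\big|A_j(I)-\Lambda_0(I)e^{\beta(t_I)\cdot y_j}\big|\le C\eta\{\Lambda_0(I)+n^{-3/4}\}.\tag{7.3}$$

Retain $I$ if $\min_jA_j(I)\ge n^{-3/4}$. By (7.3), every other cell has $\Lambda_0(I)\le Cn^{-3/4}$, while on a retained cell each $A_j(I)$ has relative error $O(\eta)$. On a retained cell, solve

$$b\cdot(y_j-y_0)=\log\{A_j(I)/A_0(I)\},\qquad j=1,\dots,p,$$

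and let $b_I$ be the projection of the solution onto the ball of radius $B$. This gives (7.2). □

From now on we condition on a first half-sample for which (7.2) holds. On each retained cell put $u(t)=\beta(t)-b_I$ and $\lambda^*(t)=\lambda_0(t)$. Elsewhere put $u=0$ and $\lambda^*=0$.

Let $\mathbf m(z)$ be the vector of all monomials of degree at most $R$. Choose $z_1,\dots,z_J\in S$ so that the $\mathbf m(z_j)$ form a basis of the span of $\mathbf m(S)$. Then

$$\deg P\le R\ \text{ and }\ P(z_1)=\dots=P(z_J)=0\quad\Longrightarrow\quad P=0\text{ on }S.\tag{7.4}$$

Define

$$f_j(u)=e^{u\cdot z_j}+\sum_{l=1}^Je^{u\cdot z_l},\qquad f(u)=\sum_{j=1}^Jf_j(u)=(J+1)\sum_{l=1}^Je^{u\cdot z_l}.$$

The common sum is included in each $f_j$ so that the weights in the next proof are nonnegative and can serve as probabilities.

PROPOSITION 3. *There is a known number $\nu\asymp n$ with the following property. From the second half of the sample, using auxiliary randomization, one can construct a point process on $[0,1]\times\{1,\dots,J\}$ that can be coupled, with failure probability at most $C/n$, to a Poisson process with intensities*

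$$\nu\lambda^*(t)f_j(u(t)),\qquad j=1,\dots,J.\tag{7.5}$$

PROOF. Take small disjoint balls $U_l$ around the $z_l$. For any $z_l'\in U_l\cap S$, the vectors $\mathbf m(z_l')$ are again a basis of the same space. Hence there are unique weights $W_{jl}$ with

$$\sum_lW_{jl}\,\mathbf m(z_l')=\mathbf m(z_j)+\sum_l\mathbf m(z_l).$$

The weights are continuous in the $z_l'$ and equal $1+1(j=l)$ at the centers. For small enough balls they therefore lie in $[0,3]$. Comparing Taylor coefficients gives, uniformly for $|u|\le1$,

$$\sum_lW_{jl}e^{u\cdot z_l'}=f_j(u)+O(|u|^{R+1}).\tag{7.6}$$

Using only the covariates, form as many disjoint groups of $J$ individuals as possible, each with one member in every $U_l$. Order the groups. Each has its own weights $W_{jl}$. Call a group *intact* at time $t$ if all its members have $T\ge t$. By (7.1) and the Chernoff bound, at least $N=\lfloor cn\rfloor$ groups are intact at time $1$, except with exponentially small probability.

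At time $t$, call the first $N$ intact groups *active*; if there are fewer, all intact groups are active. This designation is predictable.

Put $\omega=e^{-B}/(3J)$ and $\nu=\omega N$. Suppose that member $l$ of an active group, with covariate $z_l'$, fails at a time $t$ in a retained cell $I$. Record the point $(t,j)$ with probability

$$\omega W_{jl}e^{-b_I\cdot z_l'},\qquad j=1,\dots,J.$$

These probabilities sum to at most $1$, and with the remaining probability nothing is recorded.

By Assumption B and (7.6), whenever $N$ groups are active the intensity of label $j$ is

$$\nu\lambda^*(t)\{f_j(u(t))+O(\eta^{R+1})\}.$$

At all times it is at most $Cn\lambda^*(t)$. Thus the bound in (F2) is at most $Cn(\eta^{R+1}+e^{-cn})\le C/n$. □

## 8. An estimator attaining the lower bound.

In the Poisson process (7.5), points arrive at rate $\nu\lambda^*f(u)$. Given the arrival times, the labels are independent, with probabilities $\pi_j(u)=f_j(u)/f(u)$. To estimate $\nu\int\lambda^*$, we therefore attach to each point a statistic whose mean is nearly $1/f(u)$. It uses the label of that point and $R$ later labels.

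LEMMA 5. *There is a function $H$ on $\{1,\dots,J\}^{R+1}$ with the following property. Let $L_0,\dots,L_R$ be independent with laws $\pi(u_0),\dots,\pi(u_R)$, where all $|u_r|\le\varepsilon$ and $\varepsilon$ is sufficiently small. Then*

$$\Big|EH(L_0,\dots,L_R)-\frac1{f(u_0)}\Big|\le C\Big(\max_r|u_r-u_0|^K+\varepsilon^{R+1}\Big).\tag{8.1}$$

PROOF. By (7.4) and $K\le\kappa$, every polynomial of degree less than $K$ that vanishes at $z_1,\dots,z_J$ also vanishes at $0$. On polynomials of degree less than $K$, evaluation at $0$ is therefore a linear combination of the evaluations at the $z_l$. Its coefficients $a_l$ satisfy (2.3). Put

$$h(j,v)=\sum_la_le^{-v\cdot z_l}\Big\{1(j=l)-\frac1{J+1}\Big\}.$$

Since $\pi_l(u)-1/(J+1)=e^{u\cdot z_l}/f(u)$,

$$\sum_j\pi_j(u)h(j,v)=\frac{\sum_la_le^{(u-v)\cdot z_l}}{f(u)}=\frac1{f(u)}+O(|u-v|^K).\tag{8.2}$$

Let $\bar z$ be the average of the $z_j$, and put $\xi_j=z_j-\bar z$ and $\theta(u)=\sum_j\pi_j(u)\xi_j$. Then $\theta(0)=0$ and $D\theta(0)=\sum_j\xi_j\xi_j^{\mathsf T}/f(0)$. This matrix is nonsingular, by (7.4) and Assumption A. So $\theta$ has a smooth inverse near $0$. Let $Q_j$ be the Taylor polynomial of degree $R$ at $0$ of $g_j(x)=h(j,\theta^{-1}(x))$.

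A polynomial $Q$ of degree at most $R$ has a unique *polar form* $Q^\circ(x_1,\dots,x_R)$, which is symmetric, is affine in each argument, and equals $Q(x)$ when all arguments equal $x$ [Ramshaw (1989)]. For any center $x_0$,

$$Q^\circ(x_1,\dots,x_R)=\sum_{i=0}^R\frac{(R-i)!}{R!}\sum_{r_1<\dots<r_i}D^iQ(x_0)[x_{r_1}-x_0,\dots,x_{r_i}-x_0],\tag{8.3}$$

because the right side has the three defining properties. Set

$$H(j_0,\dots,j_R)=Q_{j_0}^\circ(\xi_{j_1},\dots,\xi_{j_R}).$$

By independence, $EH=Q^\circ(\theta(u_1),\dots,\theta(u_R))$, where $Q=\sum_j\pi_j(u_0)Q_j$.

Apply (8.3) with $x_0=\theta(u_0)$. By (8.2), the function $g=\sum_j\pi_j(u_0)g_j$ equals $1/f(u_0)$ at $x_0$, and its derivatives of orders $1,\dots,K-1$ vanish there. Also $D^i(Q-g)(x_0)=O(\varepsilon^{R+1-i})$. Hence the terms of (8.3) with $i<K$ sum to $1/f(u_0)+O(\varepsilon^{R+1})$. The other terms are $O(\max_r|u_r-u_0|^K)$. □

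In a Poisson process of unit rate, the distance from a point to its $d$th successor has density

$$q_d(x)=e^{-x}x^{d-1}/(d-1)!.$$

The next lemma shows that a signed combination of successors can imitate a successor that is $\tau$ times closer.

LEMMA 6. *For each $\tau\ge1$ there are real numbers $w_d$, $d\ge1$, such that $q=\sum_dw_dq_d$ is a probability density on $(0,\infty)$ and*

$$\int_0^\infty xq(x)\,dx\le C/\tau,\qquad\sum_dd|w_d|\le Ce^{37\tau}.$$

PROOF. Take

$$q(x)=C_\tau e^{-x}\Big(\frac{\sin\sqrt{\tau x}}{\sqrt{\tau x}}\Big)^6,$$

where $C_\tau$ is the normalizing constant. Integration over $(0,1/\tau)$ shows that $C_\tau\le C\tau$. The bound $q(x)\le C\tau\min\{1,(\tau x)^{-3}\}$ then gives the first inequality.

The function $(\sin y/y)^6$ is the characteristic function of a symmetric variable bounded by $6$. Its coefficient of $y^{2i}$ is therefore at most $36^i/(2i)!$ in modulus. Expanding $e^xq(x)$ in powers of $x$ gives $q=\sum_dw_dq_d$, with

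$$|w_{i+1}|\le C\tau(36\tau)^i\frac{i!}{(2i)!}\le C\tau\frac{(36\tau)^i}{i!}.$$

Multiplying by $i+1$ and summing proves the second inequality. □

We can now define the estimator. List the recorded points $(t_i,L_i)$ in time order. For a vector $d=(d_1,\dots,d_R)$ of positive integers, write $\bar d_r=d_1+\dots+d_r$ and put

$$F_d(t)=\sum_{i:\,t_i\le t}H(L_i,L_{i+\bar d_1},\dots,L_{i+\bar d_R}).$$

A term is included only if $t_{i+\bar d_R}$ exists and lies in the same cell as $t_i$. Define

$$\tilde\Lambda(t)=\frac1\nu\sum_dw_{d_1}\cdots w_{d_R}F_d(t).\tag{8.4}$$

Only finitely many terms are nonzero. Let $\hat\Lambda$ be $\tilde\Lambda$ truncated to $[0,4]$.

PROPOSITION 4. *For the Poisson process* (7.5) *and every $\tau\ge1$,*

$$E\sup_t\Big|\tilde\Lambda(t)-\int_0^t\lambda^*\Big|\le C\big\{(n\tau)^{-\gamma}+e^{37R\tau}n^{-1/2}\big\}.\tag{8.5}$$

PROOF. We treat the random error and the bias in turn.

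(i) Inserting a point creates at most one term of $F_d(1)$ and alters at most $\bar d_R$ others. The mean number of points is at most $C\nu$. By (F3),

$$\operatorname{Var}F_d(1)\le C\bar d_R^{\,2}\nu .$$

Let $\mathcal F_t$ be the history of the labeled process. The difference $F_d(1)-F_d(t)$ depends only on points after $t$, so it is independent of $\mathcal F_t$. Consequently

$$E[F_d(t)|\mathcal F_t]-EF_d(t)=E[F_d(1)|\mathcal F_t]-EF_d(1),$$

and the right side is a martingale. All but at most the last $\bar d_R$ terms of $F_d(t)$ are determined by $\mathcal F_t$. Thus $|F_d(t)-E[F_d(t)|\mathcal F_t]|\le C\bar d_R$. Doob's inequality over rational $t$, together with right-continuity, gives

$$E\|F_d-EF_d\|_\infty\le C\bar d_R\sqrt\nu .$$

Summing in (8.4) and using Lemma 6, we obtain

$$E\|\tilde\Lambda-E\tilde\Lambda\|_\infty\le Ce^{37R\tau}\nu^{-1/2}.$$

(ii) Put $X(t)=\nu\int_0^t\lambda^*f(u)$. Let $\phi(x)=\inf\{t:X(t)\ge x\}$ for $x\le X(1)$, and let $\phi(x)=1$ for larger $x$. The points $X(t_i)$ form a Poisson process of unit rate on $(0,X(1)]$, and the cells become at most $k$ intervals. Moreover,

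$$\nu\int_0^t\lambda^*=\int_0^{X(t)}\frac{dx}{f(u(\phi(x)))}.\tag{8.6}$$

For $y\in(0,\infty)^R$, let $\bar H(x,y)$ be the mean of $H$ for independent labels at the positions

$$x,\quad x+y_1,\quad\dots,\quad x+y_1+\dots+y_R .$$

Set $\bar H=0$ unless these positions lie in one of the intervals. By the Mecke formula,

$$EF_d(t)=\int_0^{X(t)}\!\!\int\bar H(x,y)\prod_{r=1}^Rq_{d_r}(y_r)\,dy\,dx .$$

Since $\bar H$ is bounded and $\sum|w_d|<\infty$, we may sum under the integral. This gives

$$\nu E\tilde\Lambda(t)=\int_0^{X(t)}E\bar H(x,Y)\,dx,\tag{8.7}$$

where $Y_1,\dots,Y_R$ are independent with density $q$. Their sum $\Sigma$ has mean at most $C/\tau$.

Fix $Y$. The values of $x$ for which $x+\Sigma$ leaves the interval containing $x$ have total measure at most $k\Sigma$. For the other values, all positions share the same $b_I$, so differences of $u$ are differences of $\beta$. Lemma 5 then gives

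$$\Big|\bar H(x,Y)-\frac1{f(u(\phi(x)))}\Big|\le C\big[\{\phi(x+\Sigma)-\phi(x)\}^\gamma+\eta^{R+1}\big].$$

Because $\phi$ is nondecreasing with values in $[0,1]$,

$$\int_0^{X(1)}\{\phi(x+\Sigma)-\phi(x)\}\,dx\le\Sigma .$$

By Hölder's inequality, the integral of the $\gamma$th power is at most $X(1)^{1-\gamma}\Sigma^\gamma$. Now compare (8.6) with (8.7), use $X(1)\le C\nu$, and average over $Y$. We find

$$\sup_t\Big|E\tilde\Lambda(t)-\int_0^t\lambda^*\Big|\le C\{(\nu\tau)^{-\gamma}+k/\nu+n^{-2}\}.$$

Since $\nu\asymp n$ and $k/\nu=O(n^{-3/4})$, this and (i) prove (8.5). □

The upper and lower bounds can now be combined.

THEOREM 4. *Let Assumptions* A *and* B *hold, let $0<s\le1$, and let $\kappa$ be given by* (2.1). *Then:*

(a) $\mathcal R_n(s,\mathcal L_1)\asymp n^{-1/2}+(n\log n)^{-\kappa s}$.

(b) $\log\mathcal R_n(s,\mathcal L_2)/\log n\to-\min\{1/2,\kappa s\}$.

(c) *For every class $\mathcal L$ with $\mathcal L_3\subset\mathcal L\subset\mathcal L_1$, we have $\mathcal R_n(s,\mathcal L)=O(n^{-1/2})$ if and only if $\kappa s\ge1/2$.*

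PROOF. Truncation does not increase the error, and it bounds the loss by $4$. The exceptional events in Lemma 4 and Proposition 3 therefore add $O(1/n)$ to the risk. The cells that are not retained add $O(n^{-1/2})$. Thus $E\|\hat\Lambda-\Lambda_0\|_\infty$ satisfies the bound (8.5), uniformly over $\mathcal B_s\times\mathcal L_1$. Since the loss is convex, averaging over the auxiliary randomization gives a nonrandomized estimator with the same bound.

If $\kappa s\ge1/2$, then $\gamma=1/2$, and $\tau=1$ gives risk $O(n^{-1/2})$. If $\kappa s<1/2$, then $\gamma=\kappa s$, and we take

$$\tau=\frac{(1/2-\gamma)\log n}{74R}.$$

The first term of (8.5) is then $O((n\log n)^{-\gamma})$. The second is $O(n^{-1/4-\gamma/2})$, which is of smaller order.

This proves the upper bound in (a), and hence the upper bounds in (b) and (c). The lower bounds follow from Theorems 1 and 2. □

## 9. Remarks on extensions.

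*Smooth regression functions.* Bounded subsets of the Sobolev space $H^1[0,1]$ lie in $\mathcal B_{1/2}$ for suitable $B$. Since $\kappa\ge2$, one square-integrable derivative gives the root-$n$ rate for every design satisfying Assumption A. No positive lower bound on $\lambda_0$ is needed. Conversely, Theorem 1(a) shows that requiring $\lambda_0\ge1/2$ leaves the rate (2.2) unchanged.

*Fixed designs.* The proofs of Theorems 1 and 2 hold conditionally on any covariate values in $S$. No allocation of individuals to points of $S$, made before follow-up begins, can improve on these bounds.

*Other covariate values.* To estimate $\int_0^t\lambda(u|z_*)\,du$, replace $Z$ by $Z-z_*$ and impose the baseline restrictions on $\lambda(\cdot|z_*)$. The relevant degree is then the least degree of a polynomial that vanishes on $S$ but not at $z_*$.

*Limitations.* The estimator (8.4) is designed to establish the rate, and its constants are large. It uses $s$, $B$, $c_0$ and the covariate law $G$, though nothing else about the censoring law. Adaptation to these quantities is not treated. Below the threshold, our bounds for $\mathcal L_2$ differ by a factor of at most $\exp(C\sqrt{\log n})$. For $\mathcal L_3$ we have determined the threshold but not the exact exponent below it.
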